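\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}

\newtheoremstyle{upright}{0.45\baselineskip}{0.45\baselineskip}
  {\normalfont}{}{\itshape}{:}{0.5em}{}
\theoremstyle{upright}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{drproof}[1][Proof]{\par\noindent\hspace*{1em}\textit{#1: }}
 {\hfill$\blacksquare$\par\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Pref}{\hat{\mathbb P}}
\newcommand{\Gref}{\hat{\mathbb G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KE}{\operatorname{KE}}
\newcommand{\re}{\operatorname{Re}}
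\newcommand{\vv}{\mathsf v}
\newcommand{\bv}{\bar{\mathsf v}}
\newcommand{\bb}{\mathsf b}
\newcommand{\sco}{\mathsf s}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}

\title{\bfseries Minimax Regret in Linear-Quadratic Control\\ under Wasserstein Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax ex-ante regret of LQR when the disturbance law
moves along a curve of bounded kinetic energy in Wasserstein space.
Earlier work replaces this energy by a moment surrogate and optimizes over
affine policies with a semidefinite program (SDP). We remove both
restrictions. For every reference law with a finite second moment, the
minimax regret over all causal policies and $T$ stages is
$(\cV+o(1))T^{1/3}$, and we identify $\cV$ as the value of a variational
problem over Wasserstein curves. One controller attains this constant
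without knowing the reference law or the budgets. For a scalar input or
disturbance, the integrand of the variational problem has a closed form.
The affine SDP controller is asymptotically minimax for Gaussian reference
laws. For scalar disturbances, affine policies are asymptotically
suboptimal at every other nondegenerate reference law. At an empirical
reference law they lose a factor of order at least $\delta^{-2/3}$ as the
drift radius $\delta$ tends to zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

A stochastic LQR controller that knows the disturbance means can offset
them by feedforward action. When the disturbance law is unknown and changes
during operation, the means must instead be tracked from past observations.
Ex-ante distributionally robust regret optimization (DRRO) measures the
price of doing so. It compares a policy with the best causal controller
that is told the laws, and takes the worst case over an ambiguity set.

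Fiechtner and Blanchet \cite{fb_common} solve affine DRRO when all stages
share one law. In \cite{fb_journal} they show that the minimax regret of
that model grows logarithmically and that affine policies are
asymptotically optimal. In \cite{fb_drift} they let the law drift. Their
motivating model is a curve of bounded kinetic energy in Wasserstein space.
To obtain an SDP, they replace the Wasserstein distance by the Gelbrich
distance, which depends only on means and covariances, and they restrict
the controller to affine disturbance feedback. The SDP value is thus an
upper bound for the motivating model. This leaves open how much regret is
unavoidable under drift, and whether the moment surrogate or the affine
class gives anything away. For worst-case cost, linear or affine policies
are known to be optimal in several models with Gaussian or elliptical
reference laws \cite{taskesen,nylof}.

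Here we solve the Wasserstein model over all causal policies, to first
order in the number of stages $T$. The reference law may be any law with a
finite second moment. Theorem~\ref{thm:main} shows that, with energy budget
$\delta^2$, the minimax regret divided by $T^{1/3}$ converges to
\[
 \frac{3}{4^{1/3}}\max_{\QQ}\,
 \bigl(\delta^2-\KE(\QQ)\bigr)^{1/3}
 \Bigl(\int_0^1\Phi(\QQ_s)\,ds\Bigr)^{2/3}.
\]
The maximum is over feasible curves, $\KE$ is kinetic energy, and the
\emph{tracking index} $\Phi(\rho)$ measures how hard it is to follow the
mean of a law near $\rho$. Nature spends part of its energy on a slow
motion toward laws with a large index. It spends the rest on small
oscillations with periods of order $T^{2/3}$ stages. When the feedforward
gain has rank one, Theorem~\ref{thm:closed} computes the index. For a
scalar disturbance and unit gain,
\[
 \Phi(\rho)=\frac{2}{3\pi}\int_0^\infty
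 \Bigl(\inf_\phi\Bigl\{\frac{\Var_\rho(\phi)}{q}
       +\int(1-\phi')^2\,d\rho\Bigr\}\Bigr)^{3/2}dq .
\]
Theorem~\ref{thm:affine} then identifies what the SDP of \cite{fb_drift}
computes: its limit is the minimax constant of the Gaussian law with the
reference moments. For other reference laws, a controller can gain by
splitting each disturbance into nonlinear features. It averages noisy
features that transport barely affects over long windows, and quiet
features that transport moves easily over short ones.

The closest statistical result is Pinsker's sharp bound for noncausal
estimation in Gaussian noise \cite{pinsker}. We borrow its nearly Gaussian
priors and water-filling, the localization to blocks used in
\cite{golubev}, and the van Trees method \cite{gill}, which is also used in
\cite{fb_journal}. The exponent $1/3$ is known from online forecasting of
Sobolev and bounded-variation sequences \cite{baby}, and minimax causal
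filtering in Gaussian noise is linked to channel capacity in \cite{no}.
In our problem the whole law moves and need not have a density, so the
adversary also chooses the statistical experiment. The main step is a
duality between causal filters of nonlinear features and random transport
perturbations. We also use the Yovits--Jackson formula \cite{yovits} and
online gradient descent \cite{zinkevich}.

Finally, Anderson and Keehan \cite{anderson} and Keehan et al.\
\cite{keehan} study how to weight past observations under Wasserstein
drift. In static models, Chao and Dobriban \cite{chao} find exact minimax
risks under Wasserstein contamination, and
\cite{trillos,jaffe} study the Dirichlet energy of an estimator and its
tradeoff with variance. A tradeoff of that kind appears inside our formula
for $\Phi$. To our knowledge, no sharp constant was known for control or
prediction under Wasserstein drift.

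\emph{Notation.} We write $\|\cdot\|$ for Euclidean and operator norms,
$\|X\|_2^2=\E\|X\|^2$ for random vectors, and $\|\cdot\|_\rho$ for the norm
of $L^2(\rho)$. The variance $\Var$ of a vector is the trace of its
covariance, and $\nabla\phi$ is the Jacobian of $\phi$. Wasserstein
distances are $W_1,W_2$. The Gelbrich distance $\mathsf G$ between two
moment pairs is the $W_2$ distance between the Gaussian laws with those
moments. It is a lower bound on $W_2$ for all laws with those moments
\cite{gelbrich}. For functions of $\tau\ge0$, a dot denotes $\partial_\tau$
and $\widetilde F(p)=\int_0^\infty e^{-p\tau}F(\tau)\,d\tau$. Constants
$c$ do not depend on $T$ and may change between lines.

\section{Problem Formulation}\label{sec:problem}

\subsection{Dynamics and Regret Objective}

As in \cite{fb_drift}, the state $x_t\in\R^n$, control $u_t\in\R^m$, and
disturbance $w_t\in\R^d$ satisfy
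\[
 x_{t+1}=A_tx_t+B_tu_t+\Xi_tw_t,\qquad 0\le t<T,
\]
with known $x_0$ and cost
$\sum_{t<T}(x_t^\top Q_tx_t+2x_t^\top D_tu_t+u_t^\top R_tu_t)+x_T^\top Q_Tx_T$.
The disturbances have joint law $\PP=\bigotimes_t\PP_t$ and means $\mu_t$.
A causal policy $\pi\in\Pi_{\mathrm c}$ chooses square-integrable controls
$u_t$ as measurable functions of $w_0,\ldots,w_{t-1}$. Its regret
$\mathcal R(\pi;\PP)$ is its expected cost minus the least expected cost of
a causal policy under $\PP$.

Starting from $S_T=Q_T$, define
\begin{align*}
 M_t&=R_t+B_t^\top S_{t+1}B_t,&
 K_t&=-M_t^{-1}(B_t^\top S_{t+1}A_t+D_t^\top),\\
 S_t&=Q_t+A_t^\top S_{t+1}A_t-K_t^\top M_tK_t,&
 \bar A_t&=A_t+B_tK_t,
\end{align*}
and assume $M_t\succ0$. Every causal policy can be written as
$u_t=K_tx_t+M_t^{-1/2}\psi_t(w_0,\ldots,w_{t-1})$, and it is affine exactly
when the \emph{predictor} $\psi$ is. Completing the square gives
\cite[Sec.~3.2]{fb_drift}
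\begin{equation}\label{eq:regret}
 \mathcal R(\pi;\PP)=\sum_{t<T}\E\Bigl\|\psi_t-\sum_{s=t}^{T-1}C_{ts}\mu_s\Bigr\|^2,
 \quad
 C_{ts}=-M_t^{-1/2}B_t^\top\bar A_{t+1}^\top\cdots\bar A_s^\top S_{s+1}\Xi_s .
\end{equation}
We consider one such problem for each $T$ and assume the following
throughout.

\begin{assumption}[Limiting Feedforward Gain]\label{ass:gain}
There are a nonzero $C\in\R^{m\times d}$, $c_0<\infty$, and
$\beta_0\in(0,1)$, independent of $T$, such that
$\|C_{ts}\|\le c_0\beta_0^{s-t}$ and
$\sum_t\|\sum_{s\ge t}C_{ts}-C\|^2\le c_0$.
\end{assumption}

Both bounds hold for a stabilizable and detectable time-invariant system
with $Q,Q_T\succeq0$, $R\succ0$, and $D=0$, since the Riccati iterates
converge geometrically to the stabilizing solution. In that case
$C=-M^{-1/2}B^\top(I-\bar A^\top)^{-1}S\Xi$. If $C=0$, the predictor
$\psi=0$ has bounded regret by \eqref{eq:reduction} below.

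\subsection{Wasserstein Drift Ambiguity}

Fix a reference law $\Pref$ with finite mean $\hat\mu$ and covariance
$\hat\Sigma$, radii $\delta,\delta_{\mathcal L}>0$, and $\eta\ge0$. Set
$\PP_{-1}=\Pref$ and let $\Sigma_t$ be the covariance of $\PP_t$. The
ambiguity set $\mathcal P_T(\Pref)$ consists of the product laws with
\begin{align}
 \mathcal E_T&:=T\sum_{t=0}^{T-1}W_2^2(\PP_t,\PP_{t-1})\le\delta^2,
 \label{eq:energy}\\
 \mathcal L_T&:=\frac1T\sum_{t=0}^{T-1}W_2^2(\PP_t,\Pref)
 +\frac{\eta}{T^3}\sum_{t=0}^{T-1}
 \mathsf G^2\Bigl(\sum_{s=0}^t(\mu_s,\Sigma_s),(t+1)(\hat\mu,\hat\Sigma)\Bigr)
 \le\delta_{\mathcal L}^2 .\label{eq:reach}
\end{align}
Thus $\mathcal E_T$ is the kinetic energy of the piecewise geodesic curve
$\QQ^T$ on $[0,1]$ that passes through $\PP_t$ at time $s_t=(t+1)/T$.
Replacing $W_2$ by $\mathsf G$ gives the larger \emph{Gelbrich set} of
\cite{fb_drift}, with weights $a_t=T$, $b_t=1/T$, and $\eta/T^3$. Our
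objective is
\begin{equation*}\tag{DRRO}
 \mathfrak R_T^\star(\Pref):=\inf_{\pi\in\Pi_{\mathrm c}}\
 \sup_{\PP\in\mathcal P_T(\Pref)}\mathcal R(\pi;\PP).
\end{equation*}

By \eqref{eq:energy}, $W_2(\PP_t,\PP_s)\le\delta\sqrt{|t-s|/T}$. All stage
laws therefore lie in
$\cK=\{\rho:\int\|w\|^2d\rho\le\Lambda\}$, where
$\Lambda=(\|w\|_{\Pref}+\delta)^2$. Assumption~\ref{ass:gain} also gives
$\sum_t\|\sum_sC_{ts}\mu_s-C\mu_t\|^2\le c$. Hence, uniformly over policies
and over the Gelbrich set,
\begin{equation}\label{eq:reduction}
 \Bigl|\mathcal R(\pi;\PP)^{1/2}-\mathcal R_{[0,1]}(\psi)^{1/2}\Bigr|\le c,
 \qquad
 \mathcal R_I(\psi):=\sum_{t\ge0:\,s_t\in I}\E\|\psi_t-C\mu_t\|^2 .
\end{equation}
It suffices to study $\mathcal R_{[0,1]}$.

\subsection{Limiting Curves}\label{subsec:curves}

The kinetic energy $\KE_I(\QQ)$ of a curve on a closed interval $I$ is the
supremum of $\sum_iW_2^2(\QQ_{r_i},\QQ_{r_{i-1}})/(r_i-r_{i-1})$ over
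partitions of $I$. When finite, it is the integral of the squared metric
speed \cite{ags}, and these sums converge to it as the mesh tends to zero.
Write $\KE=\KE_{[0,1]}$. Let $\mathcal Q(\Pref)$ be the set of curves with
$\QQ_0=\Pref$, $\KE(\QQ)\le\delta^2$, and
\[
 \mathcal L(\QQ):=\int_0^1W_2^2(\QQ_s,\Pref)\,ds
 +\eta\int_0^1\Bigl\|\int_0^s(\E_{\QQ_r}w-\hat\mu)\,dr\Bigr\|^2ds
 \le\delta_{\mathcal L}^2 .
\]
On $\cK$, the metric $W_1$ induces weak convergence, $\cK$ is compact, and
$W_2$ is lower semicontinuous. By Arzel\`a--Ascoli, $\mathcal Q(\Pref)$ is
compact under uniform $W_1$ convergence.

For a path of laws, let $\nu^T$ be the measure with mass
$TW_2^2(\PP_t,\PP_{t-1})$ at $s_t$. A sequence of paths \emph{converges to}
$(\QQ,\nu)$ if $\QQ^T\to\QQ$ uniformly in $W_1$ and $\nu^T\to\nu$ weakly.
Every sequence of paths in $\cK$ satisfying \eqref{eq:energy} has a
convergent subsequence. Lower semicontinuity gives
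$\KE_I(\QQ)\le\nu(I)$ for closed $I$. It also shows that limits of paths in
$\mathcal P_T(\Pref)$ belong to $\mathcal Q(\Pref)$.

\section{Minimax Regret and an Optimal Controller}\label{sec:main}

\subsection{The Tracking Index}

A \emph{kernel} is a function $G:[0,\infty)\times\R^d\to\R^m$ of the form
\[
 G(\tau,w)=a(\tau)w+\sum_{j=1}^kg_j(\tau)\phi_j(w),\qquad G(0,w)=Cw,
\]
where $a,g_j$ are smooth with bounded support and the $\phi_j$ are linearly
independent Schwartz functions. We abbreviate $G=g(\tau)f(w)$ with
$f=\col(w,\phi_1,\ldots,\phi_k)$. The kernel is \emph{linear} if $k=0$ and
\emph{balanced} if $\int_0^\infty g=0$. It will define a predictor in which
an observation $w$ of rescaled age $\tau$ contributes $-\dot G(\tau,w)$.
Balanced kernels have no first-order bias along linear trends.

For $\phi:\R^d\to\mathbb C^m$, define the seminorm
\[
 [\phi]_\rho:=\Bigl\|\int\nabla\phi\,\nabla\phi^*\,d\rho\Bigr\|^{1/2}
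 =\sup_{\|u\|_\rho\le1}\Bigl\|\int\nabla\phi\,u\,d\rho\Bigr\| .
\]
The \emph{noise gain}, the \emph{drift gain}, and the \emph{tracking index}
are
\begin{equation}\label{eq:index}
\begin{gathered}
 \vv(G,\rho):=\int_0^\infty\Var_\rho\bigl(\dot G(\tau,\cdot)\bigr)\,d\tau,
 \qquad
 \bb(G,\rho):=\sup_{\omega\in\R}\,[\widetilde G(i\omega,\cdot)]_\rho^2,\\
 \Phi(\rho):=\inf_G\ \vv(G,\rho)\,\bb(G,\rho)^{1/2}.
\end{gathered}
\end{equation}
We have $\bb>0$ because $C\ne0$. To allow for variance carried by vanishing
mass at large distances, we also use
$\bv(G,\rho):=\vv(G,\rho)+\Lambda\int\|\dot a\|^2$. The dilation
$G(\tau/\lambda,w)$ divides $\vv$ and $\bv$ by $\lambda$ and multiplies
$\bb$ by $\lambda^2$. Set $c_*=3/4^{1/3}$, so that
\begin{equation}\label{eq:amgm}
 \inf_{\gamma>0}\bigl(\gamma^{-1/2}v+\gamma e\bigr)=c_*v^{2/3}e^{1/3},
 \qquad v,e\ge0 .
\end{equation}

\begin{theorem}[Minimax Regret]\label{thm:main}
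For every reference law with a finite second moment,
\begin{equation}\label{eq:main}
 \lim_{T\to\infty}\frac{\mathfrak R_T^\star(\Pref)}{T^{1/3}}
 =\cV(\Pref):=c_*\max_{\QQ\in\mathcal Q(\Pref)}
 \bigl(\delta^2-\KE(\QQ)\bigr)^{1/3}
 \Bigl(\int_0^1\Phi(\QQ_s)\,ds\Bigr)^{2/3}.
\end{equation}
Moreover, there are policies $\pi_T$ that do not depend on
$(\Pref,\delta,\delta_{\mathcal L},\eta)$ and have worst-case regret
$(\cV(\Pref)+o(1))T^{1/3}$ for every choice of these data.
\end{theorem}

We prove the upper bound in this section and the lower bound in
Section~\ref{sec:lower}. Both use the following properties.

\begin{lemma}[Properties of the Index]\label{lem:index}
\leavevmode
\begin{enumerate}
\item[(a)] $\vv(G,\cdot)$ is $W_2$-continuous. If $\rho_n\to\rho$ weakly in
$\cK$, then $\bb(G,\rho_n)\to\bb(G,\rho)$ and
$\limsup_n\vv(G,\rho_n)\le\bv(G,\rho)$.
\item[(b)] $\Phi(\rho)$ is the infimum of $\bv\,\bb^{1/2}$ over balanced
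kernels.
\item[(c)] $\Phi$ is bounded and weakly upper semicontinuous on $\cK$, and
the maximum in \eqref{eq:main} is attained.
\item[(d)] $\Phi((1-\epsilon)\rho+\epsilon\rho')\ge(1-\epsilon)^{3/2}\Phi(\rho)$
and $\Phi(\rho*\mathcal N(0,\sigma^2I))\ge\Phi(\rho)$.
\item[(e)] There are balanced kernels $G^1,G^2,\ldots$, depending only on
$C$, with the following property. For any $\Lambda$ and any balanced $G$,
the pair $(\bv,\bb)(G,\cdot)$ is a uniform limit on $\cK$ of pairs
$(\bv,\bb)(G^j,\cdot)$.
\end{enumerate}
\end{lemma}

\begin{drproof}
(a) The gradient of $f$ is bounded and continuous, and $f$ grows at most
linearly. In the expansion of $\vv(G,\rho_n)$, every term therefore
converges except possibly $\int\Var_{\rho_n}(\dot aw)\,d\tau$. This term
lies in $[0,\Lambda\int\|\dot a\|^2]$, and it converges under $W_2$
convergence.

(b) Fix $G$ and $\epsilon>0$. Choose $\zeta\in C_c^\infty(0,\infty)$ with
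$\int\zeta=1$ and $\int|\zeta-e^{-\tau}|\le\epsilon$, so that
$|1-\tilde\zeta(i\omega)|\le1+\epsilon$. The kernel
$G'=G-\beta\zeta(\beta\tau)\widetilde G(0,\cdot)$ is balanced, and
\[
 \widetilde G'(i\omega)=\bigl(1-\tilde\zeta(i\omega/\beta)\bigr)\widetilde G(i\omega)
 +\tilde\zeta(i\omega/\beta)\bigl(\widetilde G(i\omega)-\widetilde G(0)\bigr).
\]
As $\beta\to0$, the last term tends to zero uniformly in $\omega$. Thus
$\limsup\bb(G',\rho)\le(1+\epsilon)^2\bb(G,\rho)$, while
$\vv(G',\rho)\to\vv(G,\rho)$. We may therefore assume that $G$ is balanced.

Fix a smooth $\zeta_0$ on $[0,\infty)$ with bounded support,
$\zeta_0(0)=1$, and $\int\zeta_0=0$. Let $r_R(w)=(1-\chi(w/R))w$, where
$\chi\in C_c^\infty$ equals one near zero. The kernel
$G''=G+(\zeta_0(\alpha\tau)C-a(\tau))r_R(w)$ is balanced and has linear
part $\zeta_0(\alpha\tau)C$, so $\bv-\vv=O(\alpha)$ uniformly in $R$. As
$R\to\infty$, both $r_R$ and $\nabla r_R$ tend to zero in $L^2(\rho)$.
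Hence $(\vv,\bb)(G'',\rho)\to(\vv,\bb)(G,\rho)$ for fixed $\alpha$. Now let
$\alpha\to0$.

(c) One linear kernel gives a uniform bound. Parts (a) and (b) give upper
semicontinuity. By Fatou's lemma, the objective in \eqref{eq:main} is upper
semicontinuous on the compact set $\mathcal Q(\Pref)$.

(d) Under the mixture, both gains are at least $1-\epsilon$ times their
values under $\rho$. For $\xi\sim\mathcal N(0,\sigma^2I)$, the function
$\E\,G(\tau,w+\xi)$ is a kernel. By Jensen's inequality, its gains under
$\rho$ are at most those of $G$ under the convolution.

(e) The gradients of kernels take values in the separable Banach space of
continuous matrix functions with a limit at infinity. Balanced kernels
therefore have a countable dense subset for the norm
$\int\sup_w\|\nabla G\|\,d\tau+(\int\sup_w\|\nabla\dot G\|^2d\tau)^{1/2}$.
Both $\bv^{1/2}$ and $\bb^{1/2}$ are Lipschitz in this norm, uniformly on
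$\cK$.
\end{drproof}

\subsection{Regret of a Fixed Filter}

Set $N=T^{2/3}$. For a kernel supported in $[0,L]$, let
$n_G=\lceil LN\rceil$ and define
\begin{equation}\label{eq:filter}
 \psi_t^G=\sum_{j=1}^{n_G}\Bigl[G\Bigl(\frac{j-1}N,w_{t-j}\Bigr)
 -G\Bigl(\frac jN,w_{t-j}\Bigr)\Bigr],\qquad t\ge n_G .
\end{equation}
The next lemma shows that a balanced filter pays only for the energy that
disappears in the limit.

\begin{lemma}[Filter Regret]\label{lem:filter}
Suppose that paths in $\cK$ satisfying \eqref{eq:energy} converge to
$(\QQ,\nu)$. For a balanced kernel $G$ and a closed interval
$I\subset(0,1]$,
\[
 \limsup_T\frac{\mathcal R_I(\psi^G)}{T^{1/3}}
 \le\int_I\bv(G,\QQ_s)\,ds
 +\bigl(\nu(I)-\KE_I(\QQ)\bigr)\sup_{s\in I}\bb(G,\QQ_s).
\]
If all stage laws are Gaussian, $\bv$ may be replaced by $\vv$.
\end{lemma}

\begin{drproof}
Independence and Cauchy--Schwarz give
\[
 \Var(\psi_t^G)\le\frac1N\int_0^L
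 \Var_{\PP_{t-\lceil N\tau\rceil}}\bigl(\dot G(\tau,\cdot)\bigr)\,d\tau .
\]
Since $NT^{1/3}=T$, Fatou's lemma and the argument for
Lemma~\ref{lem:index}(a) bound the variance contribution by the first term.
For Gaussian laws, weak convergence implies $W_2$ convergence, so $\vv$
suffices.

Let $\bar f_t=\int f\,d\PP_t$. Summation by parts expresses the bias as
\begin{equation}\label{eq:bias}
 e_t:=C\mu_t-\E\psi_t^G
 =\sum_{j=0}^{n_G-1}g(j/N)\,(\bar f_{t-j}-\bar f_{t-j-1}).
\end{equation}
Fix a subinterval $I'=[r,r']\subset I$. Let $t_0+n_G$ and $t_1$ be its
first and last stages, so $s_{t_0}\to r$ and $s_{t_1}\to r'$. Glue optimal
couplings to obtain $X_t\sim\PP_t$ whose increments $\Delta_t=X_t-X_{t-1}$
satisfy $\|\Delta_t\|_2=W_2(\PP_t,\PP_{t-1})$. Put
$\bar\Delta=(X_{t_1}-X_{t_0})/(t_1-t_0)$. Since $\nabla f$ is Lipschitz and
$\|X_t-X_{t_0}\|_2\le\delta\sqrt{(t_1-t_0)/T}$, we have, for
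$t_0<t\le t_1$ and large $T$,
\begin{equation}\label{eq:split}
 \bar f_t-\bar f_{t-1}
 =\E[\nabla f(X_{t_0})(\Delta_t-\bar\Delta)]
 +\E[\nabla f(X_{t_0})\bar\Delta]+\varepsilon_t,
 \qquad\|\varepsilon_t\|\le c|I'|^{1/2}\|\Delta_t\|_2 .
\end{equation}
We insert these three terms into \eqref{eq:bias} in turn.

Let $H=\int\nabla f\nabla f^\top d\PP_{t_0}$. By polar decomposition, the
first term equals $H^{1/2}y_t$ with $\|y_t\|\le\|\Delta_t-\bar\Delta\|_2$.
Moreover,
\[
 T\sum_t\|\Delta_t-\bar\Delta\|_2^2
 =T\sum_t\|\Delta_t\|_2^2-\frac{T\|X_{t_1}-X_{t_0}\|_2^2}{t_1-t_0}
 \le\nu(I')-\frac{W_2^2(\QQ_r,\QQ_{r'})}{|I'|}+o(1).
\]
The difference $N^{-1}\sum_jg(j/N)e^{-ij\omega/N}-\tilde g(i\omega)$ tends
to zero uniformly on $|\omega|\le\pi N$. Indeed, it is a Riemann-sum error
for bounded $\omega$, and both terms are $O(1/|\omega|)$ by summation and
integration by parts. By Parseval's identity, convolution with
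$g(j/N)H^{1/2}$ thus has $\ell^2$ norm at most
$N(\bb(G,\QQ_r)^{1/2}+o(1))$.

The second term in \eqref{eq:split} is constant in $t$ and of order $1/T$.
Balance gives $\sum_jg(j/N)=O(1)$, so its contribution is negligible. For
the third term, use Young's inequality and $\sum_j\|g(j/N)\|=O(N)$. Since
$N^2/T=T^{1/3}$, we obtain
\begin{multline*}
 \limsup_T\Bigl(T^{-1/3}\sum_{s_t\in I'}\|e_t\|^2\Bigr)^{1/2}\\
 \le\bb(G,\QQ_r)^{1/2}
 \Bigl(\nu(I')-\frac{W_2^2(\QQ_r,\QQ_{r'})}{|I'|}\Bigr)^{1/2}
 +c\,|I'|^{1/2}\nu(I')^{1/2},
\end{multline*}
with $c$ independent of $I'$. Partition $I$ at points that are not atoms of
$\nu$, sum the squares, and let the mesh tend to zero.
\end{drproof}

We also use the linear predictor $\psi^{(k)}$ that averages $Cw_s$ over the
last $\min(t,\lceil N/k\rceil)$ stages, and is zero for $t<T^{1/4}$. Its
bias is at most $\|C\|$ times the sum of $\|\mu_s-\mu_{s-1}\|$ over the
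window. Young's inequality gives, uniformly over paths in $\cK$ satisfying
\eqref{eq:energy},
\begin{equation}\label{eq:start}
 \limsup_TT^{-1/3}\mathcal R_{[0,r]}(\psi^{(k)})
 \le\|C\|^2\bigl(\Lambda rk+\delta^2/k^2\bigr).
\end{equation}
This is arbitrarily small if we first take $k$ large and then $r$ small.

\subsection{Controller Synthesis}\label{subsec:controller}

The controller first projects each disturbance onto the ball of radius
$\sqrt T$. Projection does not increase second moments or $W_2$ distances,
and it moves each law by at most $\Lambda/\sqrt T$ in $W_1$. It therefore
preserves \eqref{eq:energy} and all limiting curves $\QQ$, and changes
$\mathcal R_{[0,1]}^{1/2}$ by $O(1)$. In this subsection,
$w_t,\PP_t,\mu_t$ refer to the projected disturbances.

List the predictors $\psi^{G^1},\psi^{(1)},\psi^{G^2},\psi^{(2)},\ldots$ as
$\psi^1,\psi^2,\ldots$. Here $\psi^G_t$ is set to zero for $t<T^{1/4}$ and
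to the average of all past $Cw_s$ for $T^{1/4}\le t<n_G$. We combine the
first $J$ of them by projected gradient descent on the probability simplex,
starting from uniform weights:
\begin{equation}\label{eq:controller}
 \psi_t=\sum_{j\le J}p_{t,j}\psi_t^j,\qquad
 z_{t,j}=2(\psi_t-Cw_t)^\top(\psi_t^j-\psi_t),\qquad
 p_{t+1}=\operatorname{Proj}(p_t-T^{-1/4}z_t).
\end{equation}

\begin{lemma}[Aggregation]\label{lem:aggregation}
For every path in $\cK$ satisfying \eqref{eq:energy} and every interval
$I$,
\[
 \mathcal R_I(\psi)\le\min_{j\le J}\mathcal R_I(\psi^j)
 +c(J,\Lambda,\delta)\,T^{1/4}.
\]
\end{lemma}

\begin{drproof}
For $t\ge T^{1/4}$, each $\psi_t^j$ is a sum of $n$ independent terms,
where $\min(t,N/c)\le n\le cN$. Each term is a $(c/n)$-Lipschitz function
of one disturbance. Since $\E\|w_s\|^4\le\Lambda T$, the second and fourth
central moments of $\psi_t^j$ are at most $c/n$ and $cT/n^3$. By
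\eqref{eq:bias} and its analogue for averages, the bias is at most
$c\sum_{i<n}W_2(\PP_{t-i},\PP_{t-i-1})$. It is thus bounded, and its squares
sum to at most $cT^{1/3}$. With
$E_t=\max_{j\le J}\|\psi_t^j-C\mu_t\|$, it follows that
\[
 \sum_t\E\|z_t\|^2\le c\sum_t\E(E_t^2+E_t^4)\le c\,T^{1/2}.
\]
Note that $z_t^\top p_t=0$. Telescoping the squared distance from $p_t$ to
the $j$th vertex, as in \cite{zinkevich}, gives
$-\sum_{s_t\in I}z_{t,j}\le T^{1/4}+\frac12T^{-1/4}\sum_t\|z_t\|^2$.
Finally, $w_t$ is independent of the past, so
\[
 -\E z_{t,j}=2\,\E(\psi_t-C\mu_t)^\top(\psi_t-\psi_t^j)
 \ge\E\|\psi_t-C\mu_t\|^2-\E\|\psi_t^j-C\mu_t\|^2 .
\]
Summing over $s_t\in I$ proves the claim.
\end{drproof}

Let $J_T$ be the largest $J\le T$ with $c(J,J,J)\le T^{1/24}$, or $1$ if
there is none. The policy $\pi_T$ is $u_t=K_tx_t+M_t^{-1/2}\psi_t$, with
$\psi$ given by \eqref{eq:controller} and $J=J_T$. Then $J_T\to\infty$, and
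the aggregation error is $o(T^{1/3})$ for all fixed $\Lambda,\delta$.

\medskip
\begin{drproof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Take paths along which the worst-case regret of $\pi_T$, divided by
$T^{1/3}$, approaches its limit superior. Pass to a subsequence along which
the projected paths converge to $(\QQ,\nu)$. Then $\QQ\in\mathcal Q(\Pref)$.
Fix $\epsilon,\gamma>0$. By upper semicontinuity, there is a continuous
$\varphi$ with $\varphi(s)>\Phi(\QQ_s)$ and
$\int\varphi\le\int\Phi(\QQ_s)\,ds+\epsilon$.

The curve $\QQ$ is $W_2$-continuous. By Lemma~\ref{lem:index}(a), (b), (e)
and dilation, each point of $[0,1]$ has a neighborhood on which some $G^j$
satisfies
\begin{equation}\label{eq:local}
 \bb(G^j,\QQ_s)<\gamma,\qquad\bv(G^j,\QQ_s)<\gamma^{-1/2}\varphi(s).
\end{equation}
By compactness, every sufficiently short interval lies in one such
neighborhood. Partition $[0,1]$ into short intervals at points that are not
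atoms of $\nu$. On the first interval, \eqref{eq:start} is at most
$\epsilon$ for a suitable $k$. On the others, apply
Lemma~\ref{lem:filter} with \eqref{eq:local}. Only finitely many predictors
are involved, so Lemma~\ref{lem:aggregation} gives
\begin{equation}\label{eq:upper}
 \limsup_TT^{-1/3}\mathcal R_{[0,1]}(\psi)
 \le\epsilon+\gamma^{-1/2}\int_0^1\varphi+\gamma\bigl(\delta^2-\KE(\QQ)\bigr).
\end{equation}
Let $\epsilon\to0$ and minimize over $\gamma$ using \eqref{eq:amgm}.
\end{drproof}

\section{Worst-Case Laws}\label{sec:lower}

We first show that random transport perturbations of a smooth law match the
tracking index. We then place such perturbations along a feasible curve.

\subsection{Local Duality}

In this subsection, $\rho$ has a finite second moment and a smooth positive
density, also denoted $\rho$. Put $h(w)=Cw$ and
$\langle\phi,\phi'\rangle=\int\phi\phi'\,d\rho$. The \emph{score} of a
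vector field $u\in C_c^\infty(\R^d;\mathbb C^d)$ is
$\sco u=-\operatorname{div}(\rho u)/\rho$, so that
$\langle\phi,\sco u\rangle=\int\nabla\phi\,u\,d\rho$. Let $\mathsf W$ be
the Hilbert space of functions in $L^2(\rho)$ with weak gradient in
$L^2(\rho)$. Cutoff and mollification show that $C_c^\infty$ is dense in
$\mathsf W$.

Call $F\in L^2(\R_+;L^2(\rho;\R^m))$ a \emph{weak filter} if
\begin{equation}\label{eq:weak}
 \|\langle h-\widetilde F(p),\sco u\rangle\|\le|p|\,\|u\|_\rho
 \qquad\text{for all }u\text{ and }\re p>0 .
\end{equation}
By the Riesz theorem, this says that $h-\widetilde F(p)\in\mathsf W$ and
$[h-\widetilde F(p)]_\rho\le|p|$.

\begin{lemma}[Regularization]\label{lem:regularization}
Every weak filter satisfies $\|F\|_{L^2}^2\ge\Phi(\rho)$.
\end{lemma}

\begin{drproof}
Fix $\epsilon>0$ and let
$\Gamma(p)=(h-\widetilde F(p+\epsilon))/(p+\epsilon)$. On
$\re p>-\epsilon$, this function is holomorphic in $L^2(\rho)$ and
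satisfies $[\Gamma(p)]_\rho\le1$. It is thus holomorphic in $\mathsf W$,
and it is bounded in $\mathsf W$ on $\re p\ge-\epsilon/2$. With
$\chi(p)=(1+\epsilon p)^{-3}$, define
\[
 \widetilde G(p)=\chi(p)\Gamma(p)+\frac{1-\chi(p)}p\,h .
\]
The first term is $O(|p|^{-3})$. Shifting the inversion contour shows that
it is the transform of a real function $G_1\in C^1(\R;\mathsf W)$ that
vanishes for $\tau\le0$ and decays exponentially together with $\dot G_1$.
The second term is the transform of $k(\tau)h$, where $k$ is the survival
function of a gamma law, so $k(0)=1$. Thus $G=G_1+kh$ has $G(0)=h$.

On the imaginary axis, $|\chi|\le1$ and $|(1-\chi)/p|\le3\epsilon$. Hence
$\bb(G,\rho)^{1/2}\le1+3\epsilon\|C\|$. The transform of $-\dot G$ is
\[
 h-p\widetilde G(p)=\chi(p)\,\frac{\epsilon h+p\widetilde F(p+\epsilon)}{p+\epsilon},
\]
so Plancherel's theorem gives
$\vv(G,\rho)^{1/2}\le\|F\|_{L^2}+\sqrt{\epsilon/2}\,\|h\|_\rho$.
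Both gains are continuous for the norm
$\|G\|_{L^1(\mathsf W)}+\|\dot G\|_{L^2(\mathsf W)}$. In this norm, $G_1$
is a limit of elements of
$C_c^\infty(0,\infty)\otimes C_c^\infty(\R^d;\R^m)$, and $kh$ is a limit of
its smooth cutoffs in $\tau$. Thus $G$ is a limit of kernels. Let
$\epsilon\to0$.
\end{drproof}

A \emph{pulse} is a finite sum $\theta(\tau,w)=\sum_j\alpha_j(\tau)u_j(w)$
with $\alpha_j\in C_c^\infty(\R)$ and $u_j\in C_c^\infty(\R^d;\R^d)$. A
\emph{design} $\Theta$ consists of a length $L$ and pulses
$\theta_1,\ldots,\theta_k$ supported in $0<\tau<L$. Let $Y(\tau)$ be the
matrix with columns $C\int\theta_i(\tau)\,d\rho=\langle h,\sco\theta_i(\tau)\rangle$,
and let
$\mathcal I_{ij}(\tau)=\int_0^\tau\langle\sco\theta_i(r),\sco\theta_j(r)\rangle\,dr$.
The \emph{energy rate} and \emph{risk rate} of the design are
\[
 \mathsf e(\Theta,\rho)=\frac1L\sum_i\int_0^L\|\dot\theta_i\|_\rho^2\,d\tau,
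 \qquad
 \mathsf r(\Theta,\rho)=\frac1L\int_0^L
 \tr\bigl[Y(I_k+\mathcal I)^{-1}Y^\top\bigr]\,d\tau .
\]

\begin{lemma}[Local Duality]\label{lem:duality}
If $\Phi(\rho)>0$, then for all $e,\epsilon>0$ there is a design with
$\mathsf e(\Theta,\rho)=e$ and
$\mathsf r(\Theta,\rho)>(1-\epsilon)c_*\Phi(\rho)^{2/3}e^{1/3}$.
\end{lemma}

\begin{drproof}
Let $v=\sup_\Theta(\mathsf r-\mathsf e)$. It suffices to prove
$v\ge\Phi(\rho)$. Indeed, for any $0<v'<\Phi(\rho)$, some design then has
$\mathsf r\ge v'+\mathsf e\ge c_*(v')^{2/3}\mathsf e^{1/3}$, and
necessarily $\mathsf e>0$. Replacing $L$ by $\lambda L$ and $\theta_i$ by
$\lambda^{-1/2}\theta_i(\tau/\lambda)$ divides $\mathsf r$ by $\lambda$ and
$\mathsf e$ by $\lambda^3$, so we can arrange $\mathsf e=e$.

Assume $v<\infty$. We construct a weak filter with $\|F\|_{L^2}^2\le v$,
and then Lemma~\ref{lem:regularization} completes the proof. Fix $L$. For a
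square-integrable map $F:\{0<r<\tau<L\}\to L^2(\rho;\R^m)$ and a pulse
supported in $(0,L)$, put
\[
 \Psi(F,\theta)=\int_0^L\Bigl\|\int_0^\tau
 \langle F(\tau,r),\sco\theta(\tau-r)\rangle\,dr
 -\langle h,\sco\theta(\tau)\rangle\Bigr\|^2d\tau
 -\int_0^L\|\dot\theta\|_\rho^2\,d\tau .
\]
Solving a ridge regression for each $\tau$ shows that every design of
length $L$ satisfies
\[
 \min_F\Bigl\{\|F\|_{L^2}^2+\sum_i\Psi(F,\theta_i)\Bigr\}
 =L(\mathsf r-\mathsf e)\le Lv .
\]
Apply this to the pulses $\sqrt{z_i}\,\theta_i$ with $z\in[0,n]^k$. The
objective is convex, continuous, and coercive in $F$, and affine in $z$.
Sion's theorem \cite{sion} gives an $F$ with
$\|F\|_{L^2}^2+n\sum_i\Psi(F,\theta_i)_+\le Lv$. A weak limit as
$n\to\infty$ has $\|F\|_{L^2}^2\le Lv$ and $\Psi(F,\theta_i)\le0$ for all
$i$. The ball is weakly compact and these constraints are weakly closed.
Hence a single $F^L$ satisfies $\|F^L\|_{L^2}^2\le Lv$ and
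$\Psi(F^L,\theta)\le0$ for all pulses supported in $(0,L)$.

We next make this filter time invariant. Let
$\bar F^L(r)=L^{-1}\int_r^LF^L(\tau,r)\,d\tau$ for $r<L$, and zero
otherwise. Then $\|\bar F^L\|_{L^2}^2\le v$. Let $F$ be a weak limit point
as $L\to\infty$. Fix a pulse $\theta$ supported in $(0,\ell)$. For
$0\le\sigma\le L-\ell$, apply $\Psi(F^L,\cdot)\le0$ to
$\theta(\cdot-\sigma)$ and keep only the errors at times $\sigma+\tau$ with
$0<\tau<\ell$. Average over $\sigma$ and use Jensen's inequality. The
averaged filter
$(L-\ell)^{-1}\int_\tau^{L-\ell+\tau}F^L(\sigma,r)\,d\sigma$ differs from
$\frac{L}{L-\ell}\bar F^L(r)$ by an integral over a set of length at most
$\ell$, divided by $L-\ell$. The difference is therefore $O(L^{-1/2})$ in
$L^2$ over $r\in(0,\tau)$, uniformly in $\tau$. Letting $L\to\infty$ and
then $\ell\to\infty$ gives
\begin{equation}\label{eq:stationary}
 \int_\R\Bigl\|\int_0^\infty\langle F(r),\sco\theta(\tau-r)\rangle\,dr
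 -\langle h,\sco\theta(\tau)\rangle\Bigr\|^2d\tau
 \le\int_\R\|\dot\theta\|_\rho^2\,d\tau .
\end{equation}
By translation this holds for all pulses. Adding real and imaginary parts
extends it to complex pulses.

Finally, let $\re p>0$. Choose $\alpha_n\in C_c^\infty(\R;\mathbb C)$ with
$\alpha_n\to e^{p\tau}$ in $H^1(-\infty,0)$ and
$\int_0^\infty|\dot\alpha_n|^2\to0$. Insert $\theta=\alpha_nu$ into
\eqref{eq:stationary} and keep only $\tau<0$ on the left. Fatou's lemma
gives the square of \eqref{eq:weak}, multiplied on both sides by
$\int_{-\infty}^0|e^{p\tau}|^2d\tau$.
\end{drproof}

\subsection{Least Favorable Paths}

\begin{drproof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Assume $\cV(\Pref)>0$ and take a maximizing curve. Replace $\QQ_s$ by
\[
 \bigl((1-\epsilon')\QQ_s+\epsilon'\Pref\bigr)*\mathcal N(0,\sigma^2s^2I_d).
\]
Mixing multiplies $\KE$ and $\mathcal L$ by at most $1-\epsilon'$, and
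convolution adds at most $d\sigma^2$ to each. By
Lemma~\ref{lem:index}(d), we may thus assume, at arbitrarily small loss in
\eqref{eq:main}, that both budgets are slack. We may also assume that for
$s>0$ the law $\QQ_s$ has a smooth positive density $\rho_s$, with
$\rho_s(w)$ and $\nabla\rho_s(w)$ jointly continuous.

\emph{Choice of designs.} Fix $\epsilon\in(0,1)$, write
$\Phi_s=\Phi(\QQ_s)$, and define $\alpha>0$ by
$(1+\epsilon)^3\alpha\int_0^1\Phi_s\,ds=\delta^2-\KE(\QQ)$. At each
Lebesgue point $s\in(0,1)$ with $\Phi_s>0$, apply Lemma~\ref{lem:duality}
with $e=\alpha\Phi_s$. The two rates of the resulting design $\Theta$ are
continuous along the curve. All sufficiently short intervals $I$ centered
at this point therefore satisfy
\begin{equation}\label{eq:intervals}
 \int_I\mathsf e(\Theta,\QQ_r)\,dr\le(1+\epsilon)\alpha\int_I\Phi_r\,dr,
 \qquad
 \int_I\mathsf r(\Theta,\QQ_r)\,dr\ge(1-\epsilon)c_*\alpha^{1/3}\int_I\Phi_r\,dr .
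\end{equation}
By Vitali's covering theorem, finitely many disjoint closed intervals
$I\subset(0,1)$ of this kind carry a fraction $1-\epsilon$ of
$\int_0^1\Phi_s\,ds$. Fix these intervals and their designs.

\emph{The prior.} Choose an even function $\phi_0\in C_c^\infty(\R)$ such
that the density $\phi_0^2$ has Fisher information $4\int(\phi_0')^2=1$ and
variance at most $1+\epsilon$. A rescaled cutoff of the square root of the
Gaussian density will do. In an interval $I$ whose design has length $L$,
pack $(1+o(1))T^{1/3}|I|/L$ consecutive cells of $n=\lceil LN\rceil$
stages. For the cell $j$ that starts at stage $t_j$, draw
$\xi^j\in\R^k$. All coordinates in all cells are independent with density
$\phi_0^2$. Set
\[
 \vartheta_t(w)=N^{-1/2}\sum_i\xi_i^j\,\theta_i\Bigl(\frac{t-t_j}N,w\Bigr),
 \qquad t_j\le t\le t_j+n,
\]
and $\vartheta_t=0$ outside the cells. Note that $\vartheta_t$ vanishes at
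both ends of each cell. Let $\PP_t$ be the law of $X_t+\vartheta_t(X_t)$,
where $X_t\sim\QQ_{s_t}$.

\emph{Feasibility.} Uniformly in $\xi$, we have
$W_2(\PP_t,\QQ_{s_t})=O(N^{-1/2})$. The covariance part of the persistence
term in \eqref{eq:reach} is $O(1/T)$. Hence
$\mathcal L_T\to\mathcal L(\QQ)<\delta_{\mathcal L}^2$ uniformly.

Couple consecutive $X_t$ optimally and write $\Delta_t=X_t-X_{t-1}$ and
$U_t=(\vartheta_t-\vartheta_{t-1})(X_t)$. Then $\|U_t\|\le cN^{-3/2}=c/T$.
Since $\vartheta_{t-1}$ is $O(N^{-1/2})$-Lipschitz,
\[
 \mathcal E_T\le T\sum_t\|\Delta_t+U_t\|_2^2+o(1)
 \le\KE(\QQ)+\sum_jZ_j+o(1),
\]
where
$Z_j=T\sum_{t_j<t\le t_j+n}\E_X[2\Delta_t^\top U_t+\|U_t\|^2]$ depends only
on $\xi^j$. The cross term has prior mean zero. Riemann sums and
\eqref{eq:intervals} therefore give
\[
 \limsup_T\sum_j\E Z_j\le(1+\epsilon)^2\alpha\int_0^1\Phi_s\,ds
 <\delta^2-\KE(\QQ).
\]
By Cauchy--Schwarz,
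$Z_j^2\le cT^{-1/3}\,T\sum_{t_j<t\le t_j+n}\|\Delta_t\|_2^2+cT^{-2/3}$.
Thus $\sum_j\sup Z_j^2\le cT^{-1/3}$. By Hoeffding's inequality, the random
path lies outside $\mathcal P_T(\Pref)$ with probability at most
$\exp(-T^{1/3}/c)$ for large $T$.

\emph{Bayes risk.} Fix a stage $t$ in cell $j$, and put
$\tau=(t-t_j)/N$. Observations before $t_j$ are independent of $\xi^j$ and
of the observations in the cell, so we condition on them. Evaluate
$\sco$, $Y$, and $\mathcal I$ at $\rho=\QQ_{s_{t_j}}$. All errors below are
uniform in $j$, $t$, and $\xi$. The target $C\mu_t$ is affine in $\xi^j$,
with Jacobian $Y_t=N^{-1/2}(Y(\tau)+o(1))$.

For large $T$, the map $w\mapsto w+\vartheta_t(w)$ is a diffeomorphism. The
density of $\PP_t$ at $w+\vartheta_t(w)$ is
$\rho_{s_t}(w)/\det(I_d+\nabla\vartheta_t(w))$. It is positive, $C^1$ in
$\xi^j$, and independent of $\xi^j$ outside a fixed compact set. Its
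logarithmic derivative in $\xi_i^j$ is
$N^{-1/2}(\sco\theta_i(\tau)+o(1))$. Summing over the earlier stages of the
cell shows that $w_{t_j},\ldots,w_{t-1}$ have Fisher information
$\mathcal I(\tau)+o(1)$.

Let $S$ be the gradient in $\xi^j$ of the joint log density of $\xi^j$ and
these observations. For bounded $\psi_t$, integration by parts gives
$\E[(\psi_t-C\mu_t)S^\top]=Y_t$. Also
$\E SS^\top=I_k+\mathcal I(\tau)+o(1)$. Projecting the error onto $S$
yields the van Trees bound \cite{gill}
\[
 \E\|\psi_t-C\mu_t\|^2\ge\frac1N
 \Bigl(\tr\bigl[Y(\tau)(I_k+\mathcal I(\tau))^{-1}Y(\tau)^\top\bigr]+o(1)\Bigr).
\]
Each cell thus contributes at least
$L\,\mathsf r(\Theta,\QQ_{s_{t_j}})+o(1)$. By \eqref{eq:intervals}, the
total Bayes risk is at least
\[
 \Bigl((1-\epsilon)^2c_*\alpha^{1/3}\int_0^1\Phi_s\,ds+o(1)\Bigr)T^{1/3}.
\]
All targets lie in a fixed ball, and projecting a predictor onto this ball
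does not increase its loss. We may therefore assume that the total loss is
$O(T)$. Infeasible paths then contribute $o(1)$ to the Bayes risk, so the
same lower bound holds for the worst case over $\mathcal P_T(\Pref)$.
Substitute the value of $\alpha$, let $\epsilon\to0$, and use
\eqref{eq:reduction}.
\end{drproof}

\section{Closed Form of the Index}\label{sec:closed}

Suppose that $C$ has rank one, as it does when $m=1$ or $d=1$. Write
$C=vC_0$ with a unit vector $v$ and a row vector $C_0$. Define
\begin{equation}\label{eq:kappa}
 \kappa_\rho(q):=\inf_\phi\Bigl\{q^{-1}\Var_\rho(\phi)
 +\int\|C_0-\nabla\phi\|^2d\rho\Bigr\},\qquad q>0,
\end{equation}
where $\phi$ ranges over sums of a linear function and a Schwartz function.

\begin{theorem}[Index Formula]\label{thm:closed}
If $C$ has rank one, then every law with a finite second moment satisfies
\begin{equation}\label{eq:closed}
 \Phi(\rho)=\frac2{3\pi}\int_0^\infty\kappa_\rho(q)^{3/2}\,dq .
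\end{equation}
\end{theorem}

The proof also describes nearly optimal filters. They decompose $C_0w$ into
spectral modes of the Langevin generator of $\rho$ and apply a different
causal Wiener filter to each mode.

\medskip
\begin{drproof}
Replacing $G$ by $vv^\top G$ increases neither gain, so assume $m=1$ and
$C=C_0$. We use the Yovits--Jackson formula \cite{yovits}: if $S\ge0$ is
even, bounded, and compactly supported, then
\begin{equation}\label{eq:yj}
 \min_{k\in L^2(\R_+)}\int_\R
 \bigl(|\tilde k(i\omega)|^2+S(\omega)|1-\tilde k(i\omega)|^2\bigr)d\omega
 =\int_\R\log(1+S(\omega))\,d\omega .
\end{equation}
The minimizer is the causal Wiener filter $k_S$, given by
$1-\tilde k_S(p)=\exp\bigl(-\frac1{2\pi}\int\frac{\log(1+S(\omega))}{p-i\omega}d\omega\bigr)$.
It satisfies $|1-\tilde k_S|\le1$ on $\re p>0$ and
$|1-\tilde k_S(i\omega)|^2=1/(1+S(\omega))$ almost everywhere.

First let $\rho$ have a smooth positive density. Consider the self-adjoint
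operator on $L^2(\rho)$ associated with the closed form $[\phi]_\rho^2$ on
$\mathsf W$. By the spectral theorem, we may represent $L^2(\rho)$ as a
space $L^2(dz)$ in which this operator is multiplication by
$\lambda(z)\ge0$. Minimizing \eqref{eq:kappa} mode by mode gives
\[
 \kappa(q)=\int\frac{\lambda h^2}{1+q\lambda}\,dz,\qquad
 A(q):=\int_0^q\kappa=\int h^2\log(1+q\lambda)\,dz .
\]
The function $\kappa$ decreases strictly from $\kappa(0)=\|C\|^2$ to zero.
Let $q_n(\omega)$ maximize $A(q)-\omega^2q$ over $q\in[0,n]$. Then
$\kappa(q_n)\ge\omega^2$ wherever $q_n>0$, and
$\kappa(q_n)\le\omega^2+\kappa(n)$ everywhere. Moreover,
\[
 v_n:=\frac1{2\pi}\int_\R\bigl(A(q_n)-\omega^2q_n\bigr)d\omega
 =\frac1{2\pi}\int_0^n\!\!\int_\R(\kappa(q)-\omega^2)_+\,d\omega\,dq
 =\frac2{3\pi}\int_0^n\kappa^{3/2}dq .
\]

For the lower bound, let $G$ be a kernel with $\bb=1$, and let $F$ be
$-\dot G$ centered under $\rho$. Then $\|F\|_{L^2}^2=\vv(G,\rho)$ and
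$\int\lambda|h-\widetilde F(i\omega)|^2dz\le\omega^2$. Applying
\eqref{eq:yj} with $S=\lambda(z)q_n$ to each mode gives
\[
 \vv(G,\rho)\ge\frac1{2\pi}\int_\R\Bigl[\int
 \bigl(|\widetilde F|^2+q_n\lambda|h-\widetilde F|^2\bigr)dz
 -\omega^2q_n\Bigr]d\omega\ge v_n .
\]

For the upper bound, take $F_n(\tau,z)=k_{\lambda(z)q_n}(\tau)h(z)$. Then
\[
 \|F_n\|_{L^2}^2=\frac1{2\pi}\int_\R\bigl(A(q_n)-q_n\kappa(q_n)\bigr)d\omega\le v_n,
 \qquad
 [h-\widetilde F_n(i\omega)]_\rho^2=\kappa(q_n)\le\omega^2+\epsilon^2,
\]
where $\epsilon^2=\kappa(n)$. The function
$\lambda^{1/2}(h-\widetilde F_n(p))/(p+\epsilon)$ is bounded and holomorphic
in $L^2(dz)$ on $\re p>0$. Its boundary values have norm at most one, and
hence so do all its values. Define
$\widetilde F=(\epsilon h+p\widetilde F_n)/(p+\epsilon)$. Since
$h-\widetilde F=p(h-\widetilde F_n)/(p+\epsilon)$, this is a weak filter.
Lemma~\ref{lem:regularization} gives
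$\Phi(\rho)^{1/2}\le v_n^{1/2}+\sqrt{\epsilon/2}\,\|h\|_\rho$. Letting
$n\to\infty$ in both bounds proves \eqref{eq:closed}.

For general $\rho$, let $\rho_\sigma=\rho*\mathcal N(0,\sigma^2I)$. Both
$\Phi$ and $\kappa_\cdot(q)$ are infima of $W_2$-continuous functions.
Neither decreases under convolution, by the argument for
Lemma~\ref{lem:index}(d). Their values at $\rho_\sigma$ thus converge to
their values at $\rho$ as $\sigma\to0$. The bound
$\kappa_{\rho_\sigma}(q)\le\min(\|C\|^2,\Var_{\rho_\sigma}(Cw)/q)$ permits
dominated convergence.
\end{drproof}

\section{Comparison with the Affine SDP}\label{sec:affine}

Let $\mathfrak S_T$ be the minimax regret of affine policies over the
Gelbrich set. For $\hat\Sigma\succ0$, this is the value of the SDP in
\cite[Thm.~2]{fb_drift}. Write $\rho^{\mathrm g}$ for the Gaussian law with
the moments of $\rho$, and $\Gref=\mathcal N(\hat\mu,\hat\Sigma)$.

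\begin{lemma}[Gaussian Laws Are Hardest]\label{lem:gaussian}
For a Gaussian law, the infimum in \eqref{eq:index} may be restricted to
balanced linear kernels. For every law,
$\Phi(\rho)\le\Phi(\rho^{\mathrm g})$, and the inequality is strict if $Cw$
is not Gaussian under $\rho$. If $\hat\Sigma\succ0$, then $\Phi(\Gref)>0$.
\end{lemma}

\begin{drproof}
For Gaussian $\rho$ and any kernel $G$, let
$a(\tau)=\int\nabla G(\tau,\cdot)\,d\rho$. By Gaussian integration by
parts, $\dot a(w-\E w)$ is the orthogonal projection of $\dot G-\E\dot G$
onto centered linear functions. Passing to the kernel $a(\tau)w$ thus does
not increase $\vv$. By Jensen's inequality, it does not increase $\bb$. The
balancing step in Lemma~\ref{lem:index}(b) preserves linearity. Linear
kernels have the same gains under $\rho$ and $\rho^{\mathrm g}$, which
proves $\Phi(\rho)\le\Phi(\rho^{\mathrm g})$ in general.

A linear kernel with $\bb=1$ has $\|\tilde a(p)\|\le1$ for $p>0$, by the
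maximum principle. The transform of $\dot a$ is $p\tilde a(p)-C$, so
$\|Cb\|\le p\|b\|+\|\dot ab\|_{L^2}/\sqrt{2p}$ for $b\in\R^d$. If
$Cb\ne0$, the choice $p=\|Cb\|/(2\|b\|)$ gives
\begin{equation}\label{eq:nondegenerate}
 \|\dot ab\|_{L^2}^2\ge c_b:=\|Cb\|^3/(4\|b\|)>0 .
\end{equation}
This implies $\Phi(\Gref)>0$ when $\hat\Sigma\succ0$.

Now suppose that $Cw$ is not Gaussian under $\rho$, and let $\Sigma$ be the
covariance of $\rho$. Then
$C\Cov_\rho(w,\phi_1)\ne C\Sigma\,\E_\rho\nabla\phi_1^\top$ for some
Schwartz function $\phi_1$. Otherwise the identity would extend by cutoff
to $\phi_1=\exp(i\xi^\top Cw)$, where it is the differential equation of a
Gaussian characteristic function. Put
$\phi=\phi_1-(\E_\rho\nabla\phi_1)w$ and $b=\Cov_\rho(w,\phi)$. Then
$\E_\rho\nabla\phi=0$ and $Cb\ne0$.

Fix a smooth $\zeta$ with bounded support, $\zeta(0)=1$, and
$\|\dot\zeta\,Cb\|_{L^2}^2\le c_b/4$. For small $\epsilon>0$, choose a
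linear kernel $a(\tau)w$ with $\bb=1$ and
$\vv\le\Phi(\rho^{\mathrm g})+\epsilon^2$. Define the kernel
\[
 G(\tau,w)=a(\tau)w-\epsilon\,y(\tau)\phi(w),\qquad y=ab-\zeta\,Cb .
\]
Both $\sup_\omega\|\tilde y(i\omega)\|$ and $\|\dot y\|_{L^2}$ are bounded
uniformly in $\epsilon$, the latter because
$\|\dot ab\|^2\le\Var_\rho(\dot aw)\Var_\rho(\phi)$. Since
$\E_\rho\nabla\phi=0$, we have $\bb(G,\rho)\le1+O(\epsilon^2)$. By
\eqref{eq:nondegenerate}, $\int(\dot ab)^\top\dot y\,d\tau\ge c_b/2$, so
$\vv(G,\rho)\le\Phi(\rho^{\mathrm g})-c_b\epsilon+O(\epsilon^2)$. A small
$\epsilon$ gives strict inequality.
\end{drproof}

\begin{theorem}[Affine Optimality]\label{thm:affine}
Assume $\hat\Sigma\succ0$.
\begin{enumerate}
\item[(a)] $T^{-1/3}\mathfrak S_T\to\cV(\Gref)>0$. The SDP controller is
asymptotically minimax among all causal policies, both over the Gelbrich
set and over $\mathcal P_T(\Gref)$.
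\item[(b)] If $Cw$ is not Gaussian under $\Pref$, then
$\cV(\Pref)<\cV(\Gref)$.
\item[(c)] If $d=1$ or $\delta_{\mathcal L}^2\ge(1+\eta)\delta^2$, the
minimax regret of affine policies over $\mathcal P_T(\Pref)$ equals
$\mathfrak S_T$. If in addition $C$ has full column rank, which is
automatic for $d=1$, then affine policies are asymptotically minimax over
$\mathcal P_T(\Pref)$ if and only if $\Pref$ is Gaussian.
\end{enumerate}
\end{theorem}

\begin{drproof}
(a) The Gelbrich set contains $\mathcal P_T(\Gref)$, so its minimax regret
over $\Pi_{\mathrm c}$ lies between $\mathfrak R_T^\star(\Gref)$ and
$\mathfrak S_T$. The constant curve shows that $\cV(\Gref)>0$. It remains
to prove $\limsup_TT^{-1/3}\mathfrak S_T\le\cV(\Gref)$.

We use the following facts from the proof of \cite[Thm.~2]{fb_drift}. Let
$z=(\mu_t-\hat\mu)_t$. For a fixed covariance path, an offset from the
nominal policy cannot reduce the worst-case regret over $z$, by the
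symmetry $z\mapsto-z$. Without an offset, regret is convex in the feedback
coefficients and linear in $(zz^\top,\boldsymbol\Sigma)$. For each fixed
$\boldsymbol\Sigma$, relaxing $zz^\top$ to $Z\succeq0$ does not change the
maximum. The relaxed pairs $(Z,\boldsymbol\Sigma)$ form a compact convex
set. Sion's theorem therefore gives a covariance path
$(\Sigma_t^T)_t$ such that every affine policy has regret at least
$\mathfrak S_T$ at some feasible moment path with these covariances.

Pass to a subsequence that attains the limit superior and along which the
paths $\mathcal N(\hat\mu,\Sigma_t^T)$ converge to a Gaussian curve
$\QQ^0\in\mathcal Q(\Gref)$. Fix $\epsilon,\gamma>0$ and choose $\varphi$
for $\QQ^0$ as in Section~\ref{subsec:controller}. By
Lemma~\ref{lem:gaussian}, every short interval admits a balanced linear
kernel satisfying \eqref{eq:local} along $\QQ^0$, with $\vv$ in place of
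$\bv$. For a fine partition, use $\psi^{(k)}$ on the first interval and
these filters on the others, without projecting the disturbances. Average
the resulting predictors over $n$ fine partitions with disjoint sets of
interior breakpoints. The average $\psi$ is affine.

For each $T$, take a Gaussian path in $\mathcal P_T(\Gref)$ with
covariances $\Sigma_t^T$ on which $\psi$ has regret at least
$\mathfrak S_T$. Along a further subsequence these paths converge to
$(\QQ,\nu)$. The curve $\QQ$ has the same covariances as $\QQ^0$, so linear
kernels have the same gains along both, and $\KE(\QQ)\ge\KE(\QQ^0)$. For
each partition, Lemma~\ref{lem:filter} gives \eqref{eq:upper} with an
additional term, namely $\gamma$ times the $\nu$-mass of its breakpoints.
These masses sum to at most $\delta^2$. By convexity of the loss,
\[
 \limsup_TT^{-1/3}\mathfrak S_T\le\epsilon+\gamma^{-1/2}\int_0^1\varphi
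 +\gamma\bigl(\delta^2-\KE(\QQ^0)+\delta^2/n\bigr).
\]
Let $n\to\infty$ and $\epsilon\to0$, and minimize over $\gamma$.

(b) Assume $\cV(\Pref)>0$, since otherwise there is nothing to prove. Let
$\QQ$ attain $\cV(\Pref)$. Since $\mathsf G\le W_2$, the curve
$\QQ^{\mathrm g}$ belongs to $\mathcal Q(\Gref)$ and
$\KE(\QQ^{\mathrm g})\le\KE(\QQ)<\delta^2$. Gaussian laws are weakly
closed, so $Cw$ is not Gaussian under $\QQ_s$ for all small $s$.
Lemma~\ref{lem:gaussian} gives
$\int\Phi(\QQ_s^{\mathrm g})\,ds>\int\Phi(\QQ_s)\,ds$.

(c) Affine regret is a continuous function of the moments. Paths with all
$\Sigma_t\succ0$ are dense in the convex set of feasible moment paths, so
it suffices to realize each of them in $\mathcal P_T(\Pref)$. Start from
$X_{-1}\sim\Pref$. Obtain $X_t$ from $X_{t-1}$ by the affine optimal
transport map between the corresponding Gaussian laws. The cost of an
affine map depends only on moments, so consecutive $W_2$ distances equal
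the Gelbrich distances, and \eqref{eq:energy} holds. If $d=1$, the
compositions are increasing affine maps, so the distances to $\Pref$ also
agree and \eqref{eq:reach} holds. In any dimension, \eqref{eq:energy}
implies $W_2(\PP_t,\Pref)\le\delta$ and hence
$\mathcal L_T\le(1+\eta)\delta^2$. This covers the other case. The last
assertion follows from (a), (b), and Theorem~\ref{thm:main}.
\end{drproof}

\section{Examples}\label{sec:examples}

Let $\delta\to0$ with $\delta_{\mathcal L}$ and $\eta$ fixed, so that the
budget condition in Theorem~\ref{thm:affine}(c) eventually holds. The
constant curve and upper semicontinuity of $\Phi$ give
\begin{equation}\label{eq:small}
 \cV(\Pref)=\bigl(c_*\Phi(\Pref)^{2/3}+o(1)\bigr)\delta^{2/3}.
\end{equation}

\emph{Gaussian reference.} Let $d=m=C=1$ and
$\Pref=\mathcal N(\hat\mu,\sigma^2)$. The minimizer in \eqref{eq:kappa} is
linear, so $\kappa(q)=\sigma^2/(\sigma^2+q)$ and
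$\Phi(\Pref)=4\sigma^2/(3\pi)$. Hence
\[
 \cV(\Pref)\sim(12/\pi^2)^{1/3}\sigma^{4/3}\delta^{2/3}.
\]

\emph{Laplace reference.} Let $d=m=C=1$ and let $\Pref$ have density
$e^{-|w|}/2$. Write $q=y^2/(1-y)$ with $0<y<1$. The Euler--Lagrange
equation of \eqref{eq:kappa} is solved by the saturating function
$\phi(w)=q\operatorname{sgn}(w)(1-e^{-y|w|/q})$, and
$\kappa(q)=\E(1-\phi')=1-y^2$. Thus $\int\kappa^{3/2}dq=2+9\pi/16$,
compared with $4$ for the Gaussian law of equal variance. The ratio of the
optimal constant to the affine constant tends to
$(1/2+9\pi/64)^{2/3}\approx0.96$. Here the gain from nonlinearity is small.

\emph{Empirical reference.} Let $\Pref$ have finite support in $\R^d$ and
$\hat\Sigma\succ0$. Choose $\phi\in C_c^\infty(\R^d;\R^m)$ with
$\phi(w)=C(w-w^i)$ near each atom $w^i$. If $W_2(\rho,\Pref)\le\delta$,
then $\|\phi\|_\rho$ and $\|C-\nabla\phi\|_\rho$ are $O(\delta)$. With
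$\zeta_0$ from the proof of Lemma~\ref{lem:index}, the kernel
\[
 G(\tau,w)=\zeta_0(\tau/\delta)\,\phi(w)+\zeta_0(\tau)\bigl(Cw-\phi(w)\bigr)
\]
has $\vv(G,\rho)=O(1)$ and $\bb(G,\rho)=O(\delta^2)$. It tracks the
positions of the atoms quickly and their weights slowly. Thus
$\Phi=O(\delta)$ along every feasible curve, and
$\cV(\Pref)=O(\delta^{4/3})$. By Theorem~\ref{thm:affine} and
\eqref{eq:small}, the affine constant is of order $\delta^{2/3}$. Affine
policies therefore lose a factor of order at least $\delta^{-2/3}$.

\section{Conclusion}\label{sec:conclusion}

Under Wasserstein drift, the leading constant of minimax ex-ante regret is
determined by a tracking index of the disturbance law, and one nonlinear
controller attains it for all reference laws and budgets. The affine SDP
computes the constant of the Gaussian reference law, which can exceed the
true constant by an arbitrarily large factor. Our results are first order
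in $T$ and give no rate of convergence. Finite-horizon guarantees with a
small family of filters, and a closed form of the index for gains of higher
rank, remain open.

\begin{thebibliography}{99}\small

\bibitem{fb_common}
L.-B. Fiechtner and J. Blanchet, ``Distributionally robust regret optimal
LQR with common stage-law ambiguity,'' arXiv:2604.06158, 2026.

\bibitem{fb_journal}
L.-B. Fiechtner and J. Blanchet, ``Distributionally robust regret in
linear-quadratic control,'' arXiv:2612.17705, 2026.

\bibitem{fb_drift}
L.-B. Fiechtner and J. Blanchet, ``Regret-optimal linear-quadratic control
under distributional drift,'' arXiv:2610.09220, 2026.

\bibitem{taskesen}
B. Ta\c{s}kesen, D. Iancu, \c{C}. Ko\c{c}yi\u{g}it, and D. Kuhn,
``Distributionally robust linear quadratic control,'' in \emph{Advances in
Neural Information Processing Systems}, 2023.

\bibitem{nylof}
J. Nyl\"of, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate, ``Optimality of
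affine policies in distributionally robust linear-quadratic control with
temporally correlated noise,'' arXiv:2609.27653, 2026.

\bibitem{pinsker}
M. S. Pinsker, ``Optimal filtering of square-integrable signals in Gaussian
noise,'' \emph{Problems of Information Transmission}, vol.~16, no.~2,
pp.~120--133, 1980.

\bibitem{golubev}
G. K. Golubev and M. Nussbaum, ``A risk bound in Sobolev class
regression,'' \emph{Annals of Statistics}, vol.~18, pp.~758--778, 1990.

\bibitem{gill}
R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A
Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, pp.~59--79, 1995.

\bibitem{baby}
D. Baby and Y.-X. Wang, ``Online forecasting of total-variation-bounded
sequences,'' in \emph{Advances in Neural Information Processing Systems},
2019.

\bibitem{no}
A. No and T. Weissman, ``Minimax filtering regret via relations between
information and estimation,'' arXiv:1301.5096, 2013.

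\bibitem{yovits}
M. C. Yovits and J. L. Jackson, ``Linear filter optimization with game
theory considerations,'' \emph{IRE National Convention Record}, part~4,
pp.~193--199, 1955.

\bibitem{zinkevich}
M. Zinkevich, ``Online convex programming and generalized infinitesimal
gradient ascent,'' in \emph{International Conference on Machine Learning},
2003.

\bibitem{anderson}
E. J. Anderson and D. S. T. Keehan, ``Nonstationary distribution estimation
via Wasserstein probability flows,'' arXiv:2507.05893, 2025.

\bibitem{keehan}
D. S. T. Keehan, E. J. Anderson, and W. Wiesemann, ``Don't look back in
anger: Wasserstein distributionally robust optimization with nonstationary
data,'' arXiv:2510.18566, 2025.

\bibitem{chao}
P. Chao and E. Dobriban, ``Minimax statistical estimation under Wasserstein
contamination,'' arXiv:2308.01853, 2023.

\bibitem{trillos}
N. Garc\'ia Trillos, A. Q. Jaffe, and B. Sen, ``Wasserstein--Cram\'er--Rao
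theory of unbiased estimation,'' arXiv:2511.07414, 2025.

\bibitem{jaffe}
A. Q. Jaffe, C. Yang, N. Garc\'ia Trillos, and B. Sen, ``Optimal tradeoffs
between variance and sensitivity, via Hellinger--Kantorovich geometry,''
arXiv:2610.35858, 2026.

\bibitem{gelbrich}
M. Gelbrich, ``On a formula for the $L^2$ Wasserstein metric between
measures on Euclidean and Hilbert spaces,'' \emph{Mathematische
Nachrichten}, vol.~147, pp.~185--203, 1990.

\bibitem{ags}
L. Ambrosio, N. Gigli, and G. Savar\'e, \emph{Gradient Flows in Metric
Spaces and in the Space of Probability Measures}, 2nd~ed. Birkh\"auser,
2008.

\bibitem{sion}
M. Sion, ``On general minimax theorems,'' \emph{Pacific Journal of
Mathematics}, vol.~8, pp.~171--176, 1958.

\end{thebibliography}
\end{document}
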